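# Polynomial Bounds for Soft Value Iteration and the Power Method on Frequently Visited States

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft value iteration is the standard method for entropy-regularized Markov decision problems. On strongly connected deterministic problems with average reward, it is the power method for an irreducible nonnegative matrix. We bound its policy error with no dependence on the rewards, the temperature, the initial values, or a spectral gap. With $n$ states, the policy of iteration $t$ at a state $u$ is within total variation distance $5\sqrt{n/(\pi(u)t)}$ of the optimal policy, where $\pi$ is the stationary distribution of the optimal policy. Thus $24n^2/\epsilon^2$ iterations bring the $\pi$-average error down to $\epsilon$. The same bound compares any finite Markov chain with that chain conditioned on an arbitrarily unlikely endpoint. A stronger form of the inequality is tight up to a constant in $n$, $\pi(u)$ and $t$ simultaneously. For discounted deterministic problems we prove a bound of $\tilde O(n^2/\epsilon^4)$ iterations on the same average error, uniformly in the discount. We also answer a question of Madani: on discounted deterministic problems, ordinary value iteration finds an exactly optimal cycle within $n^2$ iterations.

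## 1 Introduction

Value iteration can take arbitrarily long to find an optimal policy, even on a deterministic Markov decision process (DMDP) with three states [FH14]. Madani [Mad02] showed that the important part of the policy is nevertheless found quickly. Under the average reward criterion, an optimal cycle appears within $O(n^2)$ iterations, whatever the rewards and the initial values. He described the DMDP as a borderline case, and asked whether an approximate version of the result survives discounting.

In many applications, the maximum in value iteration is replaced by a soft maximum at a temperature $\tau>0$. This *soft value iteration* is used in dynamic discrete choice [Rus87], linearly solvable control [Tod06], and maximum entropy inverse reinforcement learning [ZMBD08]. Without discounting, it is the power method $z\leftarrow Mz$ for a nonnegative matrix $M$, written in logarithms. The optimal policy is no longer supported on a cycle. It can be any irreducible Markov chain, including one that is nearly periodic or mixes arbitrarily slowly. One might therefore expect a bound in terms of $n$ to be special to zero temperature.

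We show that such a bound holds at every temperature. The role of the optimal cycle passes to the stationary distribution $\pi$ of the optimal policy. For average reward on a strongly connected graph, the policy at a state $u$ is accurate to $\epsilon$ after $24n/(\pi(u)\epsilon^2)$ iterations (Theorem 3.6). On a cycle $c$ we have $\pi(u)=1/|c|$, so $n/\pi(u)$ becomes the threshold $n|c|$ of Madani's analysis.

The result can be stated without decision processes. Take any Markov chain on $n$ states with stationary distribution $\pi$. Start it at $u$ and condition it to be at a given state at time $t$. However unlikely that event is, the law of the first step changes by at most $5\sqrt{n/(\pi(u)t)}$ in total variation.

We then treat discounting. At zero temperature, the answer to Madani's question is yes, and no approximation is needed (Theorem 4.1). At positive temperature, $O(n^2\epsilon^{-4}\log^3(n/\epsilon))$ iterations give $\pi$-average error $\epsilon$ for every discount (Theorem 4.4).

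These bounds concern the policy on the states that the optimal policy visits. They do not say that the value vector has converged. The weighting by $\pi$ cannot be removed, and neither can the factor $n^2$ (Section 6).

Earlier bounds for these iterations depend on the numbers in the instance. Analyses of the power method use a spectral gap, the ratios of the matrix entries [Bir57], or symmetry together with a random start [KW92]. Recent bounds for value iteration involve the initial error [ZC25] or randomly perturbed rewards [LS26]. Bounds free of the weights are known for the critical part of a max-plus matrix [MNSS14], which is again zero temperature.

The closest result we know for Markov chains is Yao's theorem [Yao02] that a phase-type density of order $n$ grows no faster than $t^{n-1}$. It concerns continuous time, where periodicity is absent, and a single cycle shows that it fails in discrete time. To our knowledge, ours is the first bound on the policy error of the power method that holds uniformly over all irreducible nonnegative matrices and all positive starting vectors.

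Section 2 sets up notation. Section 3 proves the main theorem, and Section 4 handles discounting. Section 5 recovers the optimal mean from the history of values. Section 6 gives lower bounds, and Section 7 lists open problems.

## 2 Preliminaries

Let $G=(V,E,r)$ be a directed graph on $n\ge2$ vertices with real edge rewards, in which every vertex has an out-edge. Self-loops are allowed. Fix a discount $\beta\in(0,1]$ and a temperature $\tau>0$, and put $\delta=1-\beta$. Logarithms are natural, and all implied constants are absolute.

From an arbitrary $x^{(0)}\in\mathbb R^V$, soft value iteration computes
$$x_u^{(t)}=\tau\log\sum_{(u,v)\in E}e^{(r(u,v)+\beta x_v^{(t-1)})/\tau}.\tag{1}$$
The policy that it *visits* in iteration $t$ is the stochastic matrix
$$P_t(u,v)=e^{(r(u,v)+\beta x_v^{(t-1)}-x_u^{(t)})/\tau}.$$
We assume there are no parallel edges. Merging them by a soft maximum changes neither the values nor the errors defined below.

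If $\beta<1$, let $x^*$ be the unique fixed point of (1), and set $\mu^*=0$. If $\beta=1$, we assume that $G$ is strongly connected. The vector $e^{x^{(t)}/\tau}$ is then the $t$th power iterate of the matrix $M$ with entries $e^{r(u,v)/\tau}$ on edges and zero elsewhere. Let $e^{\mu^*/\tau}$ be its Perron root and $e^{x^*/\tau}$ a right Perron vector. In both cases, the optimal policy of the entropy-regularized problem is
$$P(u,v)=e^{(r(u,v)+\beta x_v^*-x_u^*-\mu^*)/\tau}.$$
Let $\pi$ be any stationary distribution of $P$. The *error* at $u$ is the total variation distance
$$d_t(u)=\max_{B\subseteq V}|P_t(u,B)-P(u,B)|.$$

As in the mean-zero normalization of [Kar78, Mad02], we subtract the solution. With $y^{(t)}=(x^{(t)}-x^*-t\mu^*)/\tau$, we have
$$e^{y_u^{(t)}}=\sum_vP(u,v)e^{\beta y_v^{(t-1)}},\qquad P_t(u,v)=P(u,v)\,e^{\beta y_v^{(t-1)}-y_u^{(t)}}.\tag{2}$$
Our bounds on $d_t$ use only (2), so they apply to every stochastic matrix $P$.

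Fix an iteration $t$ and a vertex $u$ with $\pi(u)>0$, and write
$$\kappa=\frac{n}{\pi(u)\,t},\qquad h=\lfloor t/2\rfloor .$$
The *history walk* $X_0=u,X_1,\dots,X_t$ draws $X_{s+1}$ from $P_{t-s}(X_s,\cdot)$. We denote its law by $Q$. For a walk $\lambda$ from $u$, $Q(\lambda)$ is the probability that the history walk begins with $\lambda$. Likewise $P(\lambda)$ is this probability for the chain $P$ started at $u$. We use the same notation for sets of walks. When $\beta=1$, equation (2) telescopes, so that for walks $\omega$ of length $t$,
$$Q(\omega)=P(\omega)\,e^{y^{(0)}_{\omega_t}-y_u^{(t)}}.\tag{3}$$

A *loop* is a walk of positive length from $u$ to $u$. Its visits to $u$ divide it into *excursions*. A *rotation* of a loop shifts its excursions cyclically. Rotation preserves both the length and the probability under $P$.

## 3 Polynomial Convergence of Soft Value Iteration

The plan is as follows. The second half of the history walk repeats vertices often, so it contains many closed segments. We may cut one out and place a loop of the same length at the front. This postpones whatever the walk did at its start. If that behavior is recognizable, the many postponed copies are disjoint events, and so the original must be unlikely. We then show that a biased first step produces a recognizable behavior.

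Repeated vertices are also the basis of Lemma 3.4 of [Mad02]. Counting walks by cutting and pasting is familiar from Kesten's ratio theorem [Kes63].

### 3.1 Exchanging Loops

Let $R$ be a law on walks of length $t$ from $u$. Let $K_s(R\|P)$ be the expected Kullback–Leibler divergence of the law of $X_{s+1}$ given $X_0,\dots,X_s$ from $P(X_s,\cdot)$, all under $R$. Define $K_s(R\|Q)$ in the same way using $P_{t-s}$. Put
$$\Delta(R)=\sum_{s<t}\beta^sK_s(R\|P)-\beta^t\,\mathbb E_R\,y^{(0)}_{X_t}+y_u^{(t)}.\tag{4}$$
This is the regret of $R$ in the finite-horizon regularized problem. The following identity is standard.

**Lemma 3.1** *We have $\Delta(R)=\sum_{s<t}\beta^sK_s(R\|Q)$. In particular, $\Delta(Q)=0$, $\Delta(R)\ge K_0(R\|Q)$, and*
$$\beta^t\,\mathrm{KL}(R\|Q)\le\Delta(R)\le \mathrm{KL}(R\|Q).$$

**Proof.** By (2),
$$K_s(R\|Q)=K_s(R\|P)-\mathbb E_R\big[\beta y^{(t-s-1)}_{X_{s+1}}-y^{(t-s)}_{X_s}\big].$$
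Multiply by $\beta^s$ and sum. The inequalities follow from the chain rule $\mathrm{KL}(R\|Q)=\sum_sK_s(R\|Q)$, whose terms are nonnegative. □

For sets of walks $L$ and $A$, let $LA$ be the set of their concatenations.

**Lemma 3.2** *Let $h\le i<j\le t$. Let $A$ be a set of walks of length $h$ from $u$, and $L$ a set of loops of length $\ell=j-i$. Then*
$$P(L)\;Q(A\text{ and }X_i=X_j)\le Q(LA)^{\beta^t}.$$

**Proof.** Assume the left side is positive. Let $F$ be the event "$A$ and $X_i=X_j$", and let $R=Q(\cdot\mid F)$. Lemma 3.1 gives $\Delta(R)\le-\log Q(F)$.

Draw a walk from $R$ and delete its segment from time $i$ to time $j$. Prepend an independent loop drawn from $P(\cdot\mid L)$, and call the resulting law $R'$. We compare the terms of (4).

- The steps $s<\ell$ of $R'$ contribute at most $-\log P(L)$ in total, by the chain rule.
- For $\ell\le s<j$, we have $K_s(R'\|P)=K_{s-\ell}(R\|P)$, and $\beta^s\le\beta^{s-\ell}$.
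- For $s\ge j$, a conditional law of the next step under $R'$ is an average of such laws under $R$ with the same current vertex. By convexity, $K_s(R'\|P)\le K_s(R\|P)$.

The deleted steps contributed nonnegative terms, and the endpoint is unchanged. Hence $\Delta(R')\le-\log\big(P(L)Q(F)\big)$.

Since $R'$ is supported on walks beginning in $LA$, Lemma 3.1 also gives $\Delta(R')\ge-\beta^t\log Q(LA)$. □

Summing over the choices of $i$ and $j$ gives our main tool.

**Lemma 3.3** *Let $A$ be a set of walks of length $h$ from $u$. For $1\le\ell\le h$, let $L_\ell$ be a set of loops of length $\ell$. Suppose that $k\ge1$ and $a,b\ge0$ satisfy the following.*

1. *No walk has a prefix in more than $k$ of the sets $L_\ell A$.*
2. *For every $I\subseteq\{t-h,\dots,t\}$,*
$$\sum_{i<j\text{ in }I}P(L_{j-i})\ge a\,\pi(u)|I|^2-b|I|.$$

*Then $Q(A)\left(\frac a{2\kappa}-b\right)\le k\,t^{\delta t}$.*

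**Proof.** Let $T=h+1\ge t/2$. Sum Lemma 3.2 over all pairs $i<j$ in $\{t-h,\dots,t\}$, with $L=L_{j-i}$.

Each walk partitions these $T$ times into at most $n$ classes, according to the vertex visited. The squares of the class sizes sum to at least $T^2/n$. By condition 2, the left sides therefore sum to at least
$$Q(A)\left(a\pi(u)\frac{T^2}n-bT\right)\ge T\,Q(A)\left(\frac a{2\kappa}-b\right).$$

Each difference $\ell$ occurs at most $T$ times, and $\sum_\ell Q(L_\ell A)\le k$ by condition 1. By concavity, the right sides sum to at most $T\,t^{1-\beta^t}k^{\beta^t}$. Finally, $1-\beta^t\le\delta t$. □

Condition 2 requires loops of suitable lengths to be likely. The second moment argument behind Khintchine's recurrence theorem [Khi35] supplies this with no assumption on periods or mixing.

**Lemma 3.4** *Let $I$ be a finite set of nonnegative integers. Then*
$$\sum_{i<j\text{ in }I}P^{j-i}(u,u)\ge\tfrac12\pi(u)|I|^2-\tfrac12|I|.\tag{5}$$
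*Moreover, let $B\subseteq V$, $p=P(u,B)$ and $g>0$. For the chain $P$ started at $u$,*
$$\sum_{i<j\text{ in }I}\mathbb E\Big[\big(p+g-\mathbf 1_B(X_1)\big)\mathbf 1\{X_{j-i}=u\}\Big]\ge\frac g4\pi(u)|I|^2-\Big(\frac g2+\frac{p(1-p)}g\Big)|I|.\tag{6}$$

**Proof.** Run the chain $P$ from the distribution $\pi$. Define
$$U_i=\mathbf 1\{X_i=u\},\qquad D_i=U_i\big(\mathbf 1_B(X_{i+1})-p\big).$$
Let $U$ and $D$ be their sums over $I$, and let $\nu=\mathbb EU=\pi(u)|I|$. Then $\mathbb EU^2\ge\nu^2$.

Multiplied by $\pi(u)$, the left side of (5) is $\sum_{i<j}\mathbb E[U_iU_j]=(\mathbb EU^2-\nu)/2$. This proves (5).

Each $D_i$ has mean zero given $X_0,\dots,X_i$. Hence $\mathbb ED^2=p(1-p)\nu$, and $\mathbb E[D_iU_j]=0$ for $j\le i$. Multiplied by $\pi(u)$, the left side of (6) is therefore
$$\sum_{i<j}\mathbb E[(gU_i-D_i)U_j]=\frac g2(\mathbb EU^2-\nu)-\mathbb E[DU].$$
Now use $DU\le gU^2/4+D^2/g$. □

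### 3.2 Recognizing a Biased First Step

We need a form of the cycle lemma of Dvoretzky and Motzkin [DM47].

**Lemma 3.5** *Let $s_1,\dots,s_N$ be real numbers, each at most $b>0$. At least $(s_1+\dots+s_N)/b$ of the $N$ cyclic shifts have all their partial sums positive.*

**Proof.** We may assume that the total $S$ is positive. Extend the sequence periodically, let $S_k$ be its partial sums, and put $m_k=\min_{j\ge k}S_j$. Then $m_k$ is nondecreasing and $m_N-m_0=S$.

If $m_{k+1}>m_k$, then $m_k=S_k<S_j$ for all $j>k$. So the shift by $k$ has positive partial sums, and $m_{k+1}-m_k\le S_{k+1}-S_k\le b$. This must happen for at least $S/b$ values of $k$ in $\{0,\dots,N-1\}$. □

We will score excursions so that the running score tends to fall under $P$ and rise under $Q$. The end of a prepended loop can then be recognized as the place where the score is lowest.

**Theorem 3.6** *Let $\beta=1$, let $G$ be strongly connected, and let the temperature and initial values be arbitrary. For every $t\ge1$, every vertex $u$ and every $B\subseteq V$,*
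$$\Big(\sqrt{P_t(u,B)}-\sqrt{P(u,B)}\Big)^2\le\frac{48\,n}{\pi(u)\,t},\qquad d_t(u)^2\le\frac{24\,n}{\pi(u)\,t}.\tag{7}$$
*Consequently, $\sum_u\pi(u)d_t(u)\le\epsilon$ for all $t\ge24n^2/\epsilon^2$.*

**Proof.** Put $p=P(u,B)$, $q=P_t(u,B)$ and $\theta=(p+q)/2$. We prove that
$$(q-p)^2\le96\,\kappa\,\theta(1-\theta).\tag{8}$$
This implies (7), because $(\sqrt p+\sqrt q)^2\ge2\theta$ and $\theta(1-\theta)\le1/4$. The last claim then follows by Cauchy–Schwarz.

Inequality (8) is unchanged when $B$ is replaced by its complement. So assume that $g=(q-p)/2$ is positive. Give an excursion the score $1-\theta$ if its first step enters $B$, and $-\theta$ otherwise. Define two kinds of sets.

- $A$ consists of the walks of length $h$ whose accumulated score is positive at every return to $u$. Walks that never return belong to $A$.
- $L_\ell$ consists of the loops of length $\ell$ in which every nonempty final run of excursions has negative total score.

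Suppose a walk has prefixes in both $L_\ell A$ and $L_{\ell'}A$, with $\ell<\ell'\le h$. The excursions between times $\ell$ and $\ell'$ have positive total score by the first membership, and negative total score by the second. This is impossible, so condition 1 of Lemma 3.3 holds with $k=1$.

Next we bound $Q(A)$ from below. By (3), rotating the excursions completed by time $h$ preserves $Q$. By Lemma 3.5, the average of $\mathbf 1_A$ over the rotations of a walk is at least the average of $(\mathbf 1_B(X_1)-\theta)/(1-\theta)$. For a walk with no completed excursion, the same inequality holds because $\mathbf 1_A=1$. Taking expectations,
$$Q(A)\ge\frac{q-\theta}{1-\theta}=\frac g{1-\theta}.$$

Now apply Lemma 3.5 to the negated scores of a loop, read backwards. These are at most $\theta$, so the same averaging under $P$ gives
$$P(L_\ell)\ge\frac1\theta\,\mathbb E\Big[\big(\theta-\mathbf 1_B(X_1)\big)\mathbf 1\{X_\ell=u\}\Big].$$
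Since $\theta=p+g$, inequality (6) gives condition 2 with
$$a=\frac g{4\theta},\qquad b=\frac g{2\theta}+\frac{p(1-p)}{g\theta}.$$

Lemma 3.3 yields $a/(2\kappa)-b\le(1-\theta)/g$. Multiplying by $g\theta$, we obtain
$$\frac{g^2}{8\kappa}\le\theta(1-\theta)+p(1-p)+\frac{g^2}2.$$
From $p=\theta-g$ and $g\le1-\theta$ we have
$$p(1-p)+g^2/2\le\theta(1-\theta)+g\theta\le2\theta(1-\theta).$$
Hence $g^2\le24\kappa\,\theta(1-\theta)$, which is (8). □

The proof used only (2) and $\pi(u)>0$. Setting $f=e^{y^{(0)}}$, and passing to nonnegative $f$ by continuity, gives the statement about Markov chains.

**Corollary 3.7** *Let $P$ be any $n\times n$ stochastic matrix with stationary distribution $\pi$. Let $t\ge1$ and $f\ge0$, with $\pi(u)>0$ and $(P^tf)(u)>0$. Then*
$$\frac12\sum_vP(u,v)\left|\frac{(P^{t-1}f)(v)}{(P^tf)(u)}-1\right|\le\sqrt{\frac{24\,n}{\pi(u)\,t}}.$$

When $f$ is the indicator of a state, the left side is the change in the law of the first step caused by conditioning on that endpoint.

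## 4 On Discounted Problems

### 4.1 Zero Temperature

In this subsection $\beta<1$, and (1) is replaced by the ordinary update
$$x_u^{(t)}=\max_v\big(r(u,v)+\beta x_v^{(t-1)}\big),$$
with fixed point $x^*$. The *loss* of an edge $(u,v)$ is $x_u^*-r(u,v)-\beta x_v^*\ge0$. An edge is *optimal* if its loss is zero. An *optimal cycle* is a cycle of optimal edges, or equivalently a cycle of some optimal policy.

These problems can be solved in $O(n|E|)$ time by a special algorithm [MTZ10]. The question in Section 7 of [Mad02] is what value iteration itself achieves. The answer comes from the fact that postponing a loss reduces it.

**Theorem 4.1** *Let $0<\beta<1$, with arbitrary initial values and tie-breaking. If $u$ lies on an optimal cycle $c$, then $u$ chooses an optimal edge in every iteration $t\ge n|c|$. From iteration $n^2$ on, every visited policy contains an optimal cycle. If the optimal policy is unique, these visited policies contain all of its cycles.*

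**Proof.** By induction, $x_u^{(t)}-x_u^*$ is the maximum, over walks $\omega$ of length $t$ from $u$, of
$$\beta^t\big(x^{(0)}_{\omega_t}-x^*_{\omega_t}\big)-\sum_{s<t}\beta^s\,\mathrm{loss}(\omega_s,\omega_{s+1}).$$
The edge chosen by $u$ begins a maximizing walk.

Since $t\ge n|c|$, this walk visits some vertex at two times congruent modulo $|c|$. Delete the segment between them, and prepend laps of $c$ of the same total length. The endpoint is unchanged, and no remaining edge occurs earlier than before. The original first edge is either deleted or strictly delayed. If its loss were positive, the new walk would be strictly better. So the chosen edge is optimal.

Now take a strongly connected component of the optimal edges that no optimal edge leaves. Each of its vertices lies on an optimal cycle. For $t\ge n^2$ they all choose optimal edges, which stay in the component and hence include a cycle. The last claim follows from the first. □

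### 4.2 Positive Temperature

We return to (2). When $\beta<1$, rotation no longer preserves $Q$. We treat strong and weak discounting separately. Under strong discounting, all the necessary costs can be postponed to the last $2n^2$ steps, where entropy hardly matters.

**Lemma 4.2** *If $t\ge4n^2$, $\pi(u)\ge1/t$ and $\delta t\ge10\log t$, then $d_t(u)=O(1/t)$.*

**Proof.** Let $H=t-2n^2\ge t/2$, so that $\beta^H\le t^{-5}$. The *flow* of an edge $(v,w)$ is $\pi(v)P(v,w)$, and its *cost* is $-\log P(v,w)\ge0$. Call an edge *heavy* if its flow is at least $t^{-5}$. Since $P^s(u,v)\le\pi(v)/\pi(u)$, the chain $P$ started at $u$ uses a non-heavy edge in its first $H$ steps with probability at most $t\cdot n^2\cdot t^{-5}\cdot t\le t^{-2}$.

Call an edge *cheap* if it lies on a cycle whose edges all have flow at least $t^{-6}$. A cheap edge costs at most $6\log t$. Every heavy edge $(v,w)$ is cheap. Otherwise, the set reachable from $w$ by edges of flow at least $t^{-6}$ would exclude $v$, and would have more inflow than outflow. As $u$ has a heavy out-edge, it lies on a cycle $c$ of cheap edges.

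We first choose an ending for our walk. Under $Q$, the expected cost of step $s$ is at most $K_s(Q\|P)+\log n$. Since $\Delta(Q)=0$, averaging gives a walk $\omega$ with
$$\sum_{s<t}\beta^{\max(s,H)}\,\mathrm{cost}(\omega_s,\omega_{s+1})-\beta^ty^{(0)}_{\omega_t}+y_u^{(t)}\le\beta^Ht\log n.\tag{9}$$
Delete closed segments with lengths divisible by $|c|$ until fewer than $n|c|$ edges remain. Call the result $\omega'$. The total deleted length $\ell$ is a multiple of $|c|$ and exceeds $H+n^2$.

Next consider the graph of cheap edges on pairs (vertex, time modulo $|c|$). Each of its edges lies on a closed walk, obtained by traversing a cheap cycle $|c|$ times. Reachability in this graph is therefore symmetric. So any heavy walk of length $H$ from $u$ can be continued by fewer than $n^2$ cheap edges to reach $u$ at a time divisible by $|c|$. By adding laps of $c$, we can reach $u$ at exactly time $\ell$.

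Define a law $R$ in three stages. For $H$ steps, follow $P$ conditioned on using only heavy edges. Then follow such a continuation until time $\ell$. Then follow $\omega'$.

An edge retained from step $s$ of $\omega$ now occurs at a step no earlier than $\max(s,H)$. By (4) and (9),
$$\Delta(R)\le-\log(1-t^{-2})+6\beta^Ht\log t+\beta^Ht\log n=O(t^{-2}).$$
By Lemma 3.1 and Pinsker's inequality, the first step of $R$ is within $O(1/t)$ of $P_t(u,\cdot)$ in total variation. By construction, it is within $t^{-2}$ of $P(u,\cdot)$. □

Under weak discounting, rotation nearly preserves $Q$ unless the walk meets an extreme value of $y$. Lemma 3.3 shows that this rarely happens early.

**Lemma 4.3** *For $t\ge3$, we have $d_t(u)=O\big((\kappa\log t)^{1/3}+\delta t\log t\big)$.*

**Proof.** We may assume that $\kappa\le1/8$ and $\delta t\log t\le1/2$. In particular, $\beta^t\ge1/2$. Adding a constant to $y^{(0)}$ changes no policy, so assume also that $y_u^{(t)}=0$.

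Along a walk from $u$, write $Y_s=y^{(t-s)}_{X_s}$. By (2) and Jensen's inequality, $e^{\beta^sY_s}$ is a supermartingale under $P$, and $e^{-\beta^sY_s}$ is one under $Q$. Both start at 1. With $K=10\log t$, the maximal inequality gives
$$P\big(\max_sY_s>K\big)\le t^{-5},\qquad Q\big(\min_sY_s<-K\big)\le t^{-5}.\tag{10}$$

Fix $B\subseteq V$ and put
$$p=P(u,B),\qquad k=\big\lceil(\kappa^{-2}\log t)^{1/3}\big\rceil,\qquad \xi=\sqrt{2k^{-1}\log t}.$$
A *block* is a loop with exactly $k$ excursions and length at most $h$. A block is *good* if both of the following hold.

- At most $(p+\xi)k$ of its excursions start by entering $B$.
- Each of its rotations, viewed as starting at time 0, has $Y_s\le K$ throughout.

Otherwise it is *bad*. Goodness is invariant under rotation, and $k\le t$ if any block exists. By Hoeffding's inequality and (10), the bad blocks have total probability at most $t^{-4}+t\cdot t^{-5}=2t^{-4}$ under $P$.

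Let $A$ consist of the walks of length $h$ that do not begin with a good block. Let $L_\ell$ consist of the loops of length $\ell$ in which no $k$ consecutive excursions form a bad block. A union bound over starting times gives $P(L_\ell)\ge P^\ell(u,u)-2t^{-3}$. By (5) and $|I|\le t$, condition 2 of Lemma 3.3 holds with $a=1/2$ and $b=1$.

For condition 1, suppose a walk has a prefix in $L_\ell A$ for $k+1$ values $\ell_0<\dots<\ell_k$. These are all return times. So the $k$ excursions after $\ell_0$ form a block that ends by time $\ell_k$. This block is good by the definition of $L_{\ell_k}$, and is not good by the definition of $A$. Thus condition 1 holds, and Lemma 3.3 gives $Q(A)=O(k\kappa)$.

Let $\Gamma$ be the set of good blocks whose first step enters $B$ and along which $Y_s\ge-K$. By (10),
$$P_t(u,B)\le Q(\Gamma)+Q(A)+t^{-5}.$$
For any block $\lambda$, equation (2) gives
$$Q(\lambda)=P(\lambda)\exp\Big(y_u^{(t-|\lambda|)}-\delta\sum_{s=1}^{|\lambda|}Y_s\Big).$$
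Hence $Q(\lambda)\le e^{\delta Kt}Q(\lambda')$ whenever $\lambda\in\Gamma$ and $\lambda'$ is a rotation of $\lambda$.

Sum this over $\lambda\in\Gamma$ and all $k$ shifts. Each good block $\lambda'$ occurs at most $(p+\xi)k$ times. No block is a prefix of another, so their probabilities sum to at most 1. Therefore $Q(\Gamma)\le e^{\delta Kt}(p+\xi)$, and
$$P_t(u,B)-p\le O\big(\xi+k\kappa+\delta t\log t+t^{-5}\big).$$
Each of $\xi$, $k\kappa$ and $t^{-5}$ is $O((\kappa\log t)^{1/3})$. Maximizing over $B$ completes the proof. □

**Theorem 4.4** *Let $0<\beta<1$, and let the graph, temperature and initial values be arbitrary. For $t\ge4n^2$ and $\pi(u)>0$,*
$$d_t(u)=O\left(\Big(\frac{n\log^3t}{\pi(u)\,t}\Big)^{1/4}\right).$$
*Consequently, for $\epsilon\in(0,1)$, we have $\sum_u\pi(u)d_t(u)\le\epsilon$ after $O(n^2\epsilon^{-4}\log^3(n/\epsilon))$ iterations.*

**Proof.** Let $\eta=(\kappa\log^3t)^{1/4}$. We may assume that $\eta\le1$, which implies $\pi(u)\ge1/t$. If $\delta t\ge10\log t$, Lemma 4.2 gives $d_t(u)=O(1/t)=O(\eta)$.

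Otherwise let $t'=\lceil\eta t/\log^2t\rceil$. Since $t\ge16$ and $\kappa\ge2/t$, we have $3\le t'\le t$. The initial values are arbitrary, so we may regard $x^{(t-t')}$ as initial and apply Lemma 4.3 to the last $t'$ iterations. Here
$$\frac{n\log t'}{\pi(u)t'}\le\eta^3,\qquad\delta t'\log t'\le20\eta,$$
and again $d_t(u)=O(\eta)$.

Summing gives $\sum_u\pi(u)d_t(u)^4=O(n^2\log^3t/t)$. Jensen's inequality gives the last claim. □

## 5 The Optimal Mean from Histories

At zero temperature, a linear number of iterations determines the optimal mean [Kar78, Mad02]. A version of Karp's formula remains accurate at positive temperature. Its upper bound uses an extrapolation argument in the style of Turán [Tur84].

**Theorem 5.1** *Let $\beta=1$, let $G$ be strongly connected, and let $t\ge2n$. For any initial values,*
$$-\frac{2\tau\log n}t\;\le\;\max_u\min_{0\le s\le t/2}\frac{x_u^{(t)}-x_u^{(s)}}{t-s}-\mu^*\;\le\;\frac{9\tau n}t.$$

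**Proof.** Put $f_s=e^{y^{(s)}}=P^sf_0$. The quotient in the statement equals
$$\mu^*+\frac{\tau}{t-s}\log\frac{f_t(u)}{f_s(u)}.$$

For the lower bound, choose $u$ maximizing $\pi(u)f_t(u)$. The sum $\sum_v\pi(v)f_s(v)$ does not depend on $s$. Hence $f_s(u)\le nf_t(u)$ for every $s$.

For the upper bound, let $k=\lfloor t/(2n)\rfloor$ and write $t=t_0+Nk$ with $0\le t_0<k$. Then $2n\le N\le4n$. The eigenvalues $\lambda_1,\dots,\lambda_n$ of $W=P^k$ lie in the closed unit disc. Newton interpolation and the Cayley–Hamilton theorem give
$$W^N=\sum_{j<n}\gamma_j\prod_{i=1}^j(W-\lambda_iI),$$
where $\gamma_j$ is the sum of the $\binom Nj$ monomials of degree $N-j$ in $\lambda_1,\dots,\lambda_{j+1}$.

So $W^N$ is a combination of $I,W,\dots,W^{n-1}$ whose coefficients have total modulus at most $\sum_j\binom Nj2^j\le3^{4n}$. Apply this to $f_{t_0}$. For every $u$, some $s=t_0+jk<nk\le t/2$ satisfies $f_t(u)\le3^{4n}f_s(u)$. The bound follows since $8\log3<9$. □

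Thus $O(n/\epsilon)$ steps of the power method give the Perron root to within a factor $e^{\pm\epsilon}$, from any positive starting vector.

## 6 Behavior on Worst-Case Graphs

The first inequality in (7) is tight up to a constant throughout the range of its parameters. Every irreducible stochastic matrix $P$ is the optimal policy for the rewards $r=\tau\log P$, so it suffices to describe a chain.

**Theorem 6.1** *Let $\beta=1$, $n\ge3$, $t\ge n$ and $\alpha\in(0,1)$, and put $m=n-2$. There is a sequence of strongly connected instances with $\pi(u)\to\alpha$ and a set $B$ for which*
$$P(u,B)\to0,\qquad P_t(u,B)\to\frac m{m+\alpha(t-m)}\ge\frac12\min\Big(1,\frac m{\alpha t}\Big).$$

**Proof.** The states are $u,w,z_1,\dots,z_m$, and $\eta>0$ is small. The transitions are as follows.

- From $w$, move to $u$ with probability $\alpha$, and otherwise to $w$.
- From $u$, move to $z_1$ with probability $\eta^2$, and otherwise move as from $w$.
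- From $z_i$, advance to $z_{i+1}$ with probability $\eta$, and otherwise stay. Here $z_{m+1}=u$.

Then $\pi(z_i)=\eta\pi(u)$, so $\pi(u)\to\alpha$ as $\eta\to0$. Let $B=\{z_1\}$. By continuity we may take $e^{y^{(0)}}$ to be the indicator of $z_m$.

The walks from $u$ that first enter $z_1$ at time $s+1$ and end in $z_m$ have total probability
$$\eta^{m+1}\Big(a_s\binom{t-s-1}{m-1}+o(1)\Big),$$
where $a_0=1$ and $a_s=\alpha$ for $s\ge1$. By (3), $P_t(u,B)$ tends to
$$\frac{\binom{t-1}{m-1}}{\binom{t-1}{m-1}+\alpha\binom{t-1}m}=\frac m{m+\alpha(t-m)}.\qquad\square$$

Letting $\alpha\to0$ shows that no bound in terms of $n$ alone holds at all states.

For the average error, we use cycles of lengths $k$ and $k-1$, as in Madani's lower bound. We arrange for half of the optimal cycle to err in the same iteration.

**Theorem 6.2** *Let $\beta=1$ and $n=2k-1$, with $k\ge4$ even. For every $1\le t\le(n^2-1)/8$ there are a strongly connected instance and initial values with $\sum_u\pi(u)d_t(u)\ge1/3$.*

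**Proof.** Take a cycle $c=(u_0,\dots,u_{k-1})$ with zero rewards. Take a disjoint cycle $c'$ with $k-1$ edges, each of reward $-1/(k-1)$, and fix a vertex $w$ on it. Add an edge $(u_i,w)$ of reward $2i$ for each $1\le i\le k/2$, and an edge $(w,u_0)$ of reward $-3k$. Every cycle other than $c$ has negative reward.

Let $z$ be the vertex $t-1$ steps after $w$ on $c'$. Give $z$ the initial value 0, and all other vertices $-3k$.

Consider walks of length $t$ from $u_i$, where $1\le i\le k/2$. The value of such a walk is its total reward plus the initial value of its endpoint. A walk that uses $(w,u_0)$, or does not end at $z$, has value at most $-k$.

Any other walk stays on $c$ for $j(k-1)$ steps, for some $0\le j<k/2$, and then leaves from $u_{(i-j)\bmod k}$. An exit exists there only if $j<i$. Such a walk has value
$$2i-j-\frac{t-1}{k-1}>-k.$$
So the unique best walk has $j=0$, and $P_t(u_i,w)\to1$ as $\tau\to0$.

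Summing $\log P\le0$ around $c$ shows that $\mu^*\ge0$. Averaging the definition of $\tau\log P$ over the stationary edge flow then shows that this flow has mean reward at least $-\tau\log n$. As $\tau\to0$, every limit point of the flow is a circulation of nonnegative reward, and hence is uniform on $c$.

Thus $\pi(u_i)\to1/k$ and $P(u_i,w)\to0$. The $k/2$ vertices with exits contribute an amount tending to $1/2$ to the average error. Rescaling the rewards and initial values gives the example at any prescribed temperature. □

## 7 Discussion

The quadratic bound for value iteration on DMDPs does not depend on the optimal policy being a cycle. It rests on two more general facts: a long walk on $n$ vertices has many closed segments, and a stationary process has many returns. For a fixed error, averaged over the optimal stationary distribution, the worst-case number of iterations is $\Theta(n^2)$ without discounting and $\tilde O(n^2)$ with it.

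Our results describe the unmodified iteration, and we do not propose it as the fastest solver. Methods based on Laplacian solvers compute Perron vectors much faster when the relevant condition numbers are moderate [AJSS19]. We also make no claim about the long-run reward of $P_t$, which may drift into states that the optimal policy seldom visits.

Two quantitative questions remain. The first inequality in (7) is tight, but the example of Theorem 6.1 has total variation error only of order $\kappa$. We do not know whether $d_t(u)=O(\kappa)$ always holds. We also do not know whether the exponent $1/4$ in Theorem 4.4 can be raised to $1/2$. Lemma 3.2 holds for every discount, and the main missing ingredient appears to be a substitute for exact invariance under rotation.
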